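# On Replacing Membership Queries by Noisy Queries in Any Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty and Feldman showed that two particular membership query (MQ) algorithms can be rebuilt for a learner that can only bias the attributes of the points it asks about. We give a reduction that applies to every algorithm.

Suppose that the attributes of each query are flipped independently at known rates, and let $T$ be the corresponding noise operator. From noisy queries to any target $\phi:\{0,1\}^n\to[-1,1]$ we simulate *noiseless* queries to a function $\phi':\{0,1\}^n\to[-1,1]$ with $\|T\phi'-T\phi\|_2\le\gamma$. Each simulated query takes $\mathrm{poly}(1/\gamma)$ noisy ones, independently of $n$ and of the rates. An online version converts any MQ learner into a noisy-query learner. Its error exceeds by at most $\gamma$ the worst error of the original learner on targets that look the same through the noise.

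We then characterize agnostic learning in these models. Let a class be closed under renaming and negating variables. It is agnostically learnable in polynomial time with extended statistical queries of constant bias if and only if it is so learnable with MQs and has logarithmic $L_1$ approximate degree. The same condition characterizes learning with attribute noise, and it does not depend on the bias. As an application, DNF is agnostically learnable in both models in polynomial time for every fixed accuracy, and the dependence of the exponent on the accuracy is optimal.

## 1. Introduction and Overview

The best known algorithms for learning decision trees and DNF under the uniform distribution use membership queries [KM93; Ja97; GKK08; Gh27]. They need exact control over every attribute of the points they examine. Bshouty and Feldman [BF02] asked how much of this control is necessary, and studied two weaker kinds of access.

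In the model SQ–$\mathcal D_\rho$, the learner asks statistical queries under product distributions in which each bit is 1 with probability $\rho$, $1/2$ or $1-\rho$. In the still weaker model of *MQs with attribute noise*, each bit of a query is flipped with probability $\rho$, and the learner sees only the label of the resulting point. Bshouty and Feldman replaced the Kushilevitz–Mansour algorithm by their Bounded Sieve. With it they learned decision trees in both models and DNF in the first. They left open how the models compare with MQs, whether they differ from each other, and whether their power depends on $\rho$.

Their method opens up a particular algorithm, and it needs the target to be described by a short list of Fourier coefficients. We show that neither is necessary.

A noisy oracle for a target $\phi$ reveals only the smoothed function $T\phi$. In general one cannot hope to recover $\phi$ from it with few queries. One can hope for noiseless access to *some* legitimate target that the noise makes hard to distinguish from $\phi$. Theorem 6 provides such access at polynomial cost, with no assumption on $\phi$. Theorem 7, our main result, turns this into a black-box reduction. Given any MQ learner $\mathcal A$, it yields a noisy-query learner with expected error at most

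$$\sup\{\text{expected error of }\mathcal A\text{ on }\phi' \;:\; \|T\phi'-T\phi\|\le\gamma\}+\gamma .$$

The running time is polynomial in $n$, $1/\gamma$ and the running time of $\mathcal A$.

For agnostic learning we prove a matching lower bound. It holds unconditionally, even for extended statistical queries. Thus, for classes closed under renaming and negating variables, *noise in the queries creates no computational hardness of its own*. If such a class is agnostically learnable with MQs in polynomial time, and polynomially many noisy queries suffice with unlimited computation, then noisy queries suffice in polynomial time.

For constant rates the condition is that the class has logarithmic $L_1$ approximate degree (Theorem 14). This answers the three questions above for agnostic learning of such classes. All constant values of $\rho$ are equivalent, and SQ–$\mathcal D_\rho$ is equivalent to MQs with attribute noise. No other family of samplable distributions of linear min-entropy is more powerful.

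The reduction also applies to algorithms that do not search for a sparse approximation. Gheorghiu [Gh27] recently gave such an algorithm for agnostic learning of DNF with MQs. We deduce that, at any constant noise rate, $s$-term DNF is agnostically learnable in time $\mathrm{poly}(n)(s/\epsilon)^{O(\log(1/\epsilon))}$. We also show that $s^{\Omega(\log(1/\epsilon))}$ is necessary. For fixed $\epsilon$ our bound is polynomial, whereas the known sparse approximations of DNF [Man95] lead to $s^{O(\log\log s)}$.

There are two difficulties in the proof. The first is boundedness. The noise can be inverted on the low-degree part of $\phi$, but that part is not a bounded function and cannot serve as a target. Clipping it changes its low-degree coefficients. There are superpolynomially many of these to repair, and repairing them recursively multiplies the cost of a query at every step. We instead pass a random cube of dimension $O(\log(1/\gamma))$ through the query point and solve the whole problem on that cube. Solutions on different cubes need not agree, but their average has the required property.

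The second difficulty is that the learner may fit features of $\phi'$ that $\phi$ does not have. We therefore run it repeatedly, and let the solution on each cube move against the earlier hypotheses by online gradient descent.

### 1.1 Relation to Other Works

Other substitutes for MQs include random walks [BMOS05], smoothed product distributions [KST09] and local queries [AFK13]. The positive results there concern particular classes and algorithms. Our reduction is closer in purpose to Kearns' transformation [Kea98], which makes every statistical query algorithm tolerant of classification noise.

Kalai, Samorodnitsky and Teng [KST09] and Feldman [Fel12] learn DNF from its large low-degree coefficients alone. Together with the Bounded Sieve, this already gives strong (non-agnostic) learning of DNF with attribute noise. Feldman [Fel12] and Trevisan, Tulsiani and Vadhan [TTV09] construct bounded functions with prescribed correlations. Feldman's construction matches coefficients individually to inverse-polynomial accuracy. We must match them in Euclidean norm, even when all of them are negligible.

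Gheorghiu [Gh27] constructs bounded functions separately on random restrictions, and repeats the construction to obtain an agnostic predictor. That construction uses noiseless queries and the simplification of the concepts under restrictions.

Dachman-Soled et al. [DFT+15] showed that agnostic learning from ordinary statistical queries has complexity $n^{\Theta(d)}$, where $d$ is the $L_1$ approximate degree. Our lower bound uses their duality between approximation and resilience, with an embedding in the style of Sherstov's pattern matrices [Sh11]. Measuring distances after applying the noise goes back to Bshouty, Jackson and Tamon [BJT99].

Three tools in the upper bound are also known. Combinations of noise operators are used to isolate low degrees in, for example, [DMN19]. Random low-dimensional cubes appear in [BOW10; BSS20]. The regret calculation is Zinkevich's [Zi03]. To our knowledge, the bounded local inverse of the noise, the reduction and the characterization are new.

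### 1.2 Organization

Section 2 defines the models. Section 3 proves the reduction, and Section 4 applies it to agnostic learning. Section 5 gives the lower bounds and the characterization, and shows that two of our assumptions cannot be dropped.

## 2. Definitions and Notation

### 2.1 General Notation

Let $X=\{0,1\}^n$. On any cube, expectations, the inner product $\langle F,G\rangle=\mathbf E[FG]$ and the norm $\|F\|=\langle F,F\rangle^{1/2}$ refer to the uniform distribution. A function is *bounded* if its values lie in $[-1,1]$, and *Boolean* if they lie in $\{-1,1\}$.

We write $|a|$ for Hamming weight, $\chi_a(x)=(-1)^{a\cdot x}$, and $\hat F(a)=\langle F,\chi_a\rangle$. The degree of $\hat F(a)$ is $|a|$. Logarithms are to base 2 unless indicated.

For $p\in[0,1]^n$, let $D_p$ be the product distribution whose $i$-th bit is 1 with probability $p_i$. Given noise rates $p\in[0,1/2]^n$, put $\theta_i=1-2p_i$ and

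$$TF(x)=\mathbf E_{b\sim D_p}[F(x\oplus b)].$$

The operator $T$ is self-adjoint, and $T\chi_a=\big(\prod_{a_i=1}\theta_i\big)\chi_a$. When all rates equal $\rho$ we write $\theta=1-2\rho$. We treat coins of computable bias as exact, since the rounding error can be made exponentially small in polynomial time.

### 2.2 Learning Models

A *target* is a bounded function $\phi$. The label of $x$ is a random sign with mean $\phi(x)$. A *hypothesis* is a circuit computing a bounded function $h$, viewed as a randomized classifier. Its error is

$$\mathrm{err}_\phi(h)=(1-\langle h,\phi\rangle)/2 .$$

The oracle $\mathrm{MEM}(\phi)$ returns an independent label of the query point. The noisy oracle $\mathrm{MEM}^p(\phi)$ returns a label of $x\oplus b$, for a fresh and hidden $b\sim D_p$. Thus $\mathrm{MEM}^p(\phi)=\mathrm{MEM}(T\phi)$. The learner knows $p$.

Let $\mathcal D$ be a family of distributions. In the model SQ–$\mathcal D$ a query consists of a distribution $D\in\mathcal D$, a bounded function of a point and its label, and a tolerance $\tau\le1$. The answer is any number within $\tau$ of the expectation of that function under $D$. Running time includes the inverse tolerance and the time to evaluate the query functions. We put
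$$\mathcal D_\rho=\{D_p: p\in\{\rho,1/2,1-\rho\}^n\},$$
and write $L_\infty(\mathcal D)$ for the largest probability that a member of $\mathcal D$ gives to a point.

We use two simulations from [BF02]. First, $Q$ noisy queries of rate $\rho$ can be simulated in SQ–$\mathcal D_\rho$, up to total variation distance $Q\tau$: estimate $T\phi(x)$ and toss a coin. Second, if the distributions of $\mathcal D$ are efficiently samplable, then SQ–$\mathcal D$ can be simulated with MQs by sampling.

For a class $\mathcal F$ of Boolean functions, let $\mathrm{opt}(\phi)=\min_{f\in\mathcal F}\mathrm{err}_\phi(f)$. An algorithm *agnostically learns $\mathcal F$ with excess error $\epsilon$* if its output satisfies $\mathbf E[\mathrm{err}_\phi(h)]\le\mathrm{opt}(\phi)+\epsilon$ for every target $\phi$.

**Remark 1** *A guarantee that holds with probability $1-\epsilon$ gives one in expectation, at an extra cost of $\epsilon$. Conversely, by Hoeffding's inequality, the average of $O(\epsilon^{-2}\log(1/\beta))$ independent outputs has error at most $\mathrm{opt}(\phi)+2\epsilon$ with probability $1-\beta$.*

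*An agnostic MQ learner for Boolean targets also handles bounded ones if we repeat the first answer at each point. It then runs on a random Boolean function with mean $\phi$, whose unqueried values are independent of the output. With $Q$ queries the extra error is at most $Q/2^n$. If this exceeds $\epsilon$, we can afford to estimate $\phi$ everywhere.*

## 3. Removing the Noise from the Queries

Fix arbitrary rates $p\in[0,1/2]^n$ and a rational $0<\delta\le1/2$. Put

$$k=\lceil\log_{4/3}(1/\delta)\rceil,\qquad m=20k,\qquad Y=\{0,1\}^m .$$

Then $(3/4)^k\le\delta$ and $e^{-m/32}\le(3/4)^{2k}\le\delta^2$. Also $|Y|=\mathrm{poly}(1/\delta)$.

### 3.1 Random Cubes

Let $R$ be the noise operator with rates $(1-\theta_i^{1/k})/2$. Then $R^k=T$, and $R\chi_a=\lambda_a\chi_a$ with $\lambda_a\in[0,1]$.

A *random cube* is the map $A:Y\to X$ given by

$$A(y)=b_0\oplus y_1b_1\oplus\dots\oplus y_mb_m .$$

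Here $b_0$ is uniform, $b_1,\dots,b_m$ are noise vectors for $R$, and all are independent. We need two evident properties.

* **(C1)** Each $A(y)$ is uniform, and $\mathbf E[F(A(y))F(A(y'))]=\langle F,R^{|y\oplus y'|}F\rangle$ for every $F$.
* **(C2)** Given $x$ and $y$, we can efficiently sample $A$ conditioned on $A(y)=x$.

Let $\Pi$ be the orthogonal projection of functions on $Y$ onto the polynomials of degree at most $m/4$. Define

$$L(\lambda)=\Pr[\mathrm{Bin}(m,(1-\lambda)/2)\le m/4].$$

By Hoeffding's inequality, a binomial variable with $m$ trials deviates from its mean by $m/8$ or more in a given direction with probability at most $e^{-m/32}$. Hence

$$1-L(\lambda)\le\delta^2\ \text{ for }\lambda\ge3/4,\qquad L(\lambda)\le\delta^2\ \text{ for }\lambda\le1/4. \tag{1}$$

**Lemma 2** *For every $F:X\to\mathbb R$,*

$$\mathbf E\|\Pi(F\circ A)\|^2=\sum_a\hat F(a)^2L(\lambda_a),\qquad \mathbf E\|(I-\Pi)(F\circ A)\|^2=\sum_a\hat F(a)^2(1-L(\lambda_a)).$$

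**Proof:** For $c\in Y$, property (C1) gives

$$\mathbf E\big[\widehat{F\circ A}(c)^2\big]=\sum_a\hat F(a)^2\,\mathbf E_{z\in Y}\big[\chi_c(z)\lambda_a^{|z|}\big]=\sum_a\hat F(a)^2\Big(\frac{1-\lambda_a}2\Big)^{|c|}\Big(\frac{1+\lambda_a}2\Big)^{m-|c|}.$$

Sum over $|c|\le m/4$ for the first identity, and over $|c|>m/4$ for the second. $\square$

The next two lemmas go in opposite directions. The first shows that noisy queries reveal the low-degree part of the target on a random cube. The second shows that these low-degree parts determine $T\phi$.

**Lemma 3** *Given a random cube $A$, one can use $\mathrm{poly}(1/\delta)$ queries to $\mathrm{MEM}^p(\phi)$ to compute $v:Y\to\mathbb R$ such that*
$$\mathbf E\|\Pi(v-\phi\circ A)\|^2\le2\delta^2 .$$

**Proof:** Consider the polynomial

$$P(\lambda)=\Pr[\mathrm{Bin}(m,\lambda)\ge k]=\sum_{j=k}^m\binom mj\lambda^j(1-\lambda)^{m-j}=\sum_{j=k}^mc_j\lambda^j .$$

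Its coefficients satisfy $B:=\sum_j|c_j|\le\sum_j\binom mj2^{m-j}\le3^m$. It maps $[0,1]$ into $[0,1]$. Since $k\le m/8$, Hoeffding's inequality gives $1-P(\lambda)\le\delta^2$ for $\lambda\ge1/4$.

To estimate $P(R)\phi(x)$, choose $j$ with probability $|c_j|/B$ and add $j-k$ independent noise vectors for $R$ to $x$. Ask the noisy oracle about the result, and multiply the answer by $B\,\mathrm{sign}(c_j)$. The expectation is
$$\sum_jc_jR^{j-k}T\phi(x)=P(R)\phi(x).$$
The average of $\lceil9^m/\delta^2\rceil$ trials has variance at most $\delta^2$. Let $v(y)$ be this average for $x=A(y)$.

Conditioned on $A$, the estimation error has mean zero. Applying Lemma 2 to $P(R)\phi-\phi$, we get

$$\mathbf E\|\Pi(v-\phi\circ A)\|^2\le\delta^2+\sum_a\hat\phi(a)^2\,(1-P(\lambda_a))^2\,L(\lambda_a).$$

For $\lambda_a\ge1/4$ the factor $(1-P(\lambda_a))^2$ is at most $\delta^2$. For $\lambda_a<1/4$ the factor $L(\lambda_a)$ is at most $\delta^2$, by (1). Since $\|\phi\|\le1$, the lemma follows. $\square$

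Let $\Delta:Y\to\mathbb R$ be a random function, which may depend on $A$ in any way. Its *average* is the function on $X$ defined by

$$\overline\Delta(x)=\mathbf E[\Delta(y)\mid A(y)=x],$$

where $y$ is uniform and independent of $(A,\Delta)$. Clearly $\overline{F\circ A}=F$. Since $A(y)$ is uniform, every fixed $F$ satisfies

$$\langle F,\overline\Delta\rangle=\mathbf E\langle F\circ A,\Delta\rangle. \tag{2}$$

**Lemma 4** *If $\Delta$ takes values in $[-2,2]$, then $\|T\overline\Delta\|\le(\mathbf E\|\Pi\Delta\|^2)^{1/2}+2\delta$.*

**Proof:** Take $u$ with $\|u\|=1$ and put $F=Tu$, so that $\|F\|\le1$. By Lemma 2,

$$\mathbf E\|(I-\Pi)(F\circ A)\|^2=\sum_a\hat u(a)^2\lambda_a^{2k}(1-L(\lambda_a))\le\delta^2 .$$

Here we used $\lambda_a^{2k}\le\delta^2$ for $\lambda_a\le3/4$, and (1) otherwise. By (2) and the Cauchy–Schwarz inequality,

$$\langle u,T\overline\Delta\rangle=\mathbf E\langle F\circ A,\Pi\Delta\rangle+\mathbf E\langle(I-\Pi)(F\circ A),\Delta\rangle\le(\mathbf E\|\Pi\Delta\|^2)^{1/2}+2\delta .$$

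Now maximize over $u$. $\square$

### 3.2 The Simulated Oracle

The procedure in Figure 1 answers one query. It looks for a bounded function on the cube whose low-degree part is close to that of $v$. It also moves this function away from given hypotheses $h_1,\dots,h_{t-1}$. The operation $\mathrm{clip}$ replaces each value by the nearest point of $[-1,1]$.

> **Input:** Access to $\mathrm{MEM}^p(\phi)$; a point $x$; bounded hypotheses $h_1,\dots,h_{t-1}$.
> **Output:** A random sign.
>
> 1. Draw $y\in Y$ uniformly, and draw a random cube $A$ conditioned on $A(y)=x$.
> 2. Compute $v$ as in Lemma 3, and set $\psi_1\leftarrow0$.
> 3. **for** $i\leftarrow1,\dots,t-1$ **do**
> 4. $\qquad G_i\leftarrow\delta\,(h_i\circ A)+\Pi(\psi_i-v)$
> 5. $\qquad\psi_{i+1}\leftarrow\mathrm{clip}(\psi_i-\delta^2G_i)$
> 6. **return** a random sign with mean $\psi_t(y)$.
>
> Figure 1: Procedure `Answer`

Every call uses fresh randomness. For fixed $h_1,\dots,h_{t-1}$, the procedure is therefore exactly the oracle $\mathrm{MEM}(\phi_t)$ for the bounded function

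$$\phi_t=\overline{\psi_t}.$$

This function is determined by $\phi$ and $h_1,\dots,h_{t-1}$. A call makes $\mathrm{poly}(1/\delta)$ noisy queries and evaluates each hypothesis at $|Y|$ points. It makes no recursive calls.

**Lemma 5** *Let $J=\lceil\delta^{-4}\rceil$. For every sequence of bounded functions $h_1,\dots,h_J$,*

$$\frac1J\sum_{t=1}^J\Big(\delta\,\langle h_t,\phi_t-\phi\rangle+\frac14\|T(\phi_t-\phi)\|^2\Big)\le13\delta^2. \tag{3}$$

**Proof:** The sequence is fixed, so we may define all the $\psi_t$ from one random pair $(A,v)$. Put

$$\Delta_t=\psi_t-\phi\circ A,\qquad \eta=\|\Pi(v-\phi\circ A)\|.$$

Then $|\Delta_t|\le2$, $\overline{\Delta_t}=\phi_t-\phi$, and $\|G_t\|\le3+\eta$.

Since $\phi\circ A$ is bounded, clipping does not increase the distance to it. Hence

$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2\delta^2\langle G_t,\Delta_t\rangle+\delta^4\|G_t\|^2 .$$

Summing over $t$ and using $\|\Delta_1\|\le1$ gives

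$$\frac1J\sum_t\langle G_t,\Delta_t\rangle\le\frac1{2\delta^2J}+\frac{\delta^2}2(3+\eta)^2\le\frac{19}2\delta^2+\delta^2\eta^2 .$$

On the other hand,

$$\langle G_t,\Delta_t\rangle\ge\delta\langle h_t\circ A,\Delta_t\rangle+\|\Pi\Delta_t\|^2-\eta\|\Pi\Delta_t\|\ge\delta\langle h_t\circ A,\Delta_t\rangle+\frac12\|\Pi\Delta_t\|^2-\frac12\eta^2 .$$

Combine these inequalities and take expectations. By (2), Lemma 3 and $\delta\le1/2$,

$$\frac1J\sum_t\Big(\delta\langle h_t,\phi_t-\phi\rangle+\frac12\mathbf E\|\Pi\Delta_t\|^2\Big)\le\frac{19}2\delta^2+\Big(\delta^2+\frac12\Big)2\delta^2\le11\delta^2 .$$

Finally, Lemma 4 gives $\frac14\|T(\phi_t-\phi)\|^2\le\frac12\mathbf E\|\Pi\Delta_t\|^2+2\delta^2$. $\square$

**Theorem 6** *For all rates $p$, all $0<\gamma\le1$ and every target $\phi$, there is a bounded $\phi'$ with $\|T(\phi'-\phi)\|\le\gamma$ such that one fixed algorithm, given $p$ and $\gamma$, simulates $\mathrm{MEM}(\phi')$ from $\mathrm{MEM}^p(\phi)$. Each simulated query takes $\mathrm{poly}(1/\gamma)$ nonadaptive noisy queries and time $\mathrm{poly}(n,1/\gamma)$. The polynomials do not depend on $p$.*

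**Proof:** Take $\delta=\gamma/8$ and $h_t=0$ for all $t$. Answer each query by `Answer` with a uniformly random $t\le J$. This implements $\phi'=\frac1J\sum_t\phi_t$. By convexity and (3), $\|T(\phi'-\phi)\|^2\le52\delta^2\le\gamma^2$. $\square$

### 3.3 Running an Arbitrary Learner

Let $\mathcal A$ be any MQ algorithm that outputs a hypothesis. Write $E_{\mathcal A}(\phi)$ for the expected error, with respect to $\phi$, of the hypothesis it produces from $\mathrm{MEM}(\phi)$.

**Theorem 7** *Suppose that $\mathcal A$ makes at most $Q$ queries and runs in time $t_{\mathcal A}$. For all rates $p$ and all $0<\gamma\le1$, there is an algorithm with access to $\mathrm{MEM}^p(\phi)$ whose output $h$ satisfies, for every target $\phi$,*

$$\mathbf E[\mathrm{err}_\phi(h)]\le\sup\big\{E_{\mathcal A}(\phi'):\ \phi'\text{ bounded},\ \|T(\phi'-\phi)\|\le\gamma\big\}+\gamma .$$

*It makes $Q\cdot\mathrm{poly}(1/\gamma)$ noisy queries and runs in time $\mathrm{poly}(n,t_{\mathcal A},1/\gamma)$. Its output is a hypothesis produced by $\mathcal A$, so a proper learner remains proper.*

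**Proof:** Take $\delta=\gamma^3/50$. For $t=1,\dots,J$, run $\mathcal A$, answer its queries by `Answer` with $h_1,\dots,h_{t-1}$, and call its output $h_t$. Return $h_t$ for a uniformly random $t$. The bounds on queries and time are immediate.

Inequality (3) holds for every sequence, hence for the one produced. Dropping its nonnegative second term gives

$$\frac1J\sum_t\mathrm{err}_\phi(h_t)\le\frac1J\sum_t\mathrm{err}_{\phi_t}(h_t)+\frac{13}2\delta .$$

Using instead $\langle h_t,\phi_t-\phi\rangle\ge-2$ gives

$$\frac1J\sum_t\|T(\phi_t-\phi)\|^2\le52\delta^2+8\delta\le34\delta .$$

So at most a fraction $34\delta/\gamma^2$ of the rounds have $\|T(\phi_t-\phi)\|>\gamma$.

Conditioned on the earlier rounds, $\phi_t$ is fixed and round $t$ is a run of $\mathcal A$ on $\mathrm{MEM}(\phi_t)$. The conditional expectation of $\mathrm{err}_{\phi_t}(h_t)$ is therefore $E_{\mathcal A}(\phi_t)$. This is at most 1 in the exceptional rounds and at most the supremum in the others. The total excess over the supremum is at most $34\delta/\gamma^2+13\delta/2\le\gamma$. $\square$

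**Remark 8** *The proofs use only a samplable self-adjoint root $R$ with eigenvalues in $[0,1]$, and a random map satisfying (C1) and (C2). With the underlying distribution in place of the uniform one, and an eigenbasis of $R$ in place of the parities, Theorems 6 and 7 also cover the following cases.*

* *Correlated noise that is the XOR of a Poisson number of independent samplable bursts. Divide the Poisson mean by $k$ and define $A$ as before.*
* *Any samplable product distribution, where the noise resamples attribute $i$ with probability $1-\theta_i$. Put each $j\le m$ into a set $S_i$ independently with probability $1-\theta_i^{1/k}$. Draw an independent value of attribute $i$ for each string in $\{0,1\}^{S_i}$, and let $A(y)_i$ be the value indexed by $y|_{S_i}$.*
* *The standard Gaussian distribution, with noise $x\mapsto\theta x+\sqrt{1-\theta^2}\,g$. Take the $n$ coordinates of $A$ to be independent centered Gaussian processes with covariance $\theta^{|y\oplus y'|/k}$.*

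When the smoothed function determines the target, Theorem 6 recovers the target's own values. The following argument is that of [Fel12], with the Euclidean norm in place of the sum of absolute coefficients. No sparsity is needed.

**Corollary 9** *Let $f$ be Boolean and let $q$ satisfy $fq\ge1$ everywhere. Suppose that $\mathbf E|q-q'|\le\epsilon\le1$, where $q'$ has degree at most $d$ and $\|q'\|\le W$ for some $W\ge1$. Then $\mathrm{poly}(W\theta^{-d}/\epsilon)$ noisy queries of rate $\rho<1/2$ compute $f(x)$ at a uniformly random $x$ with error probability at most $2\epsilon$.*

**Proof:** Use Theorem 6 with $\gamma=\epsilon\theta^d/W$. Wherever $f-\phi'$ is nonzero it has the sign of $f$. So

$$\mathbf E|f-\phi'|\le\langle q,f-\phi'\rangle\le2\epsilon+\langle T^{-1}q',T(f-\phi')\rangle\le3\epsilon .$$

The error probability is half of this quantity. $\square$

For an $s$-term DNF, let $q$ be twice the number of satisfied terms, minus one. Obtain $q'$ by dropping the terms longer than $\lceil\log(2s/\epsilon)\rceil$. At any constant rate, $\mathrm{poly}(s/\epsilon)$ noisy queries thus evaluate the DNF at a random point, however large $n$ is.

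## 4. Agnostic Learning with Noisy Queries

### 4.1 The Cost of the Noise

For $0<\epsilon\le1$, define the *visibility* of a class by

$$\mathrm{vis}(\mathcal F,\epsilon)=\min\{\|Tr\|:\ r\text{ bounded},\ \langle f,r\rangle\ge\epsilon\text{ for some }f\in\mathcal F\}.$$

It measures how faint the noise can make a target that is correlated with the class. Taking $r=\epsilon f$ shows that it is at most $\epsilon$.

**Theorem 10** *Suppose that $\mathcal F$ is agnostically learnable with MQs, with excess error $\epsilon$, in time $t_{\mathcal A}$. Given $0<\gamma\le\mathrm{vis}(\mathcal F,\epsilon)$, it is agnostically learnable from noisy queries, with excess error $3\epsilon$, in time $\mathrm{poly}(n,t_{\mathcal A},1/\gamma)$.*

**Proof:** Let $\phi'$ be bounded with $\|T(\phi'-\phi)\|\le\gamma$, and put $r=(\phi-\phi')/2$. Then $r$ is bounded and $\|Tr\|<\mathrm{vis}(\mathcal F,\epsilon)$. Hence every $f\in\mathcal F$ satisfies
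$$\mathrm{err}_{\phi'}(f)-\mathrm{err}_\phi(f)=\langle f,r\rangle<\epsilon .$$
It follows that $E_{\mathcal A}(\phi')\le\mathrm{opt}(\phi')+\epsilon\le\mathrm{opt}(\phi)+2\epsilon$. Apply Theorem 7 and use $\gamma\le\epsilon$. $\square$

From now until Theorem 17, all noise rates are equal to some $\rho\in(0,1/2)$. Let $\deg(\mathcal F,\epsilon)$ be the least $d$ such that each $f\in\mathcal F$ has a polynomial $q$ of degree at most $d$ with $\mathbf E|f-q|\le\epsilon$.

**Lemma 11** *Let $d=\deg(\mathcal F,\epsilon)$.*

1. *There are $f\in\mathcal F$ and a bounded $r$ such that $\langle f,r\rangle\ge\epsilon$ and $\hat r(a)=0$ whenever $|a|<d$. Hence $\mathrm{vis}(\mathcal F,\epsilon)\le\theta^d$.*
2. *For $\epsilon\le1/2$, we have $\mathrm{vis}(\mathcal F,2\epsilon)\ge\frac\epsilon2(\theta/e)^d$.*
3. *For $\epsilon\le1/2$, if each $f\in\mathcal F$ is within $\epsilon$ of a polynomial of degree $d'$ in the norm $\|\cdot\|$, then $\mathrm{vis}(\mathcal F,2\epsilon)\ge\epsilon\theta^{d'}$.*

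**Proof:** Part 1 is trivial for $d=0$. Otherwise some $f$ has $L_1$ distance more than $\epsilon$ from the polynomials of degree below $d$. By linear programming duality, this distance is the maximum of $\langle f,r\rangle$ over bounded $r$ orthogonal to those polynomials [DFT+15].

For the other parts, let $q$ approximate $f$ and let $r$ be bounded with $\langle f,r\rangle\ge2\epsilon$. Then

$$\epsilon\le\langle q,r\rangle=\langle T^{-1}q,Tr\rangle\le\theta^{-\deg q}\,\|q\|\,\|Tr\| .$$

In part 2, hypercontractivity gives $\|q\|\le e^d\,\mathbf E|q|\le2e^d$ [OD14, Theorem 9.22]. In part 3, take $q$ to be the Fourier truncation of $f$, so that $\|q\|\le1$. $\square$

### 4.2 Agnostic Learning of DNF

Let $0<\epsilon\le1/4$ and $u=\log(2s/\epsilon)$. We use two known results about $s$-term DNF. First, the class is agnostically learnable with MQs, also with stochastic labels, in time
$$\mathrm{poly}(n)\,2^{O(u(1+\log(1/\epsilon)/\log u))}$$
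[Gh27, Theorem 1.1]. Second, each of its members is within $\epsilon$, in the norm $\|\cdot\|$, of a polynomial of degree $O(u\log(1/\epsilon))$ [Man95].

**Theorem 12** *Let $\ell=\log(1/\theta)$. The class of $s$-term DNF is agnostically learnable with excess error $\epsilon$, both from noisy queries of rate $\rho$ and in SQ–$\mathcal D_\rho$, in time*

$$\mathrm{poly}(n)\,(2s/\epsilon)^{O\left(1+(\ell+1/\log u)\log(1/\epsilon)\right)}.$$

*In particular, the time is polynomial in $n$ and $s$ for fixed $\epsilon$ and $\rho$.*

**Proof:** By part 3 of Lemma 11, the visibility at $\epsilon/4$ is at least $\frac\epsilon8\,2^{-O(\ell u\log(1/\epsilon))}$. Apply Theorem 10 with $\epsilon/4$. For SQ–$\mathcal D_\rho$, simulate the noisy queries up to total variation distance $\epsilon/4$. $\square$

## 5. Limitations of the Models

We now show that a cost polynomial in the inverse visibility is necessary, even for extended statistical queries.

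### 5.1 The Lower Bound

Let $r$ be a function of $n$ variables. For an injection $\pi:\{1,\dots,n\}\to\{1,\dots,N\}$ and $c\in\{0,1\}^n$, define

$$r_{\pi,c}(x)=r(x_{\pi(1)}\oplus c_1,\dots,x_{\pi(n)}\oplus c_n).$$

Let $\mathcal F^{(N)}$ consist of all the functions $f_{\pi,c}$ with $f\in\mathcal F$.

**Theorem 13** *Let $\mathcal F$ be a class on $n$ variables. Suppose that an SQ–$\mathcal D$ algorithm agnostically learns $\mathcal F^{(N)}$ with excess error $\epsilon/4$, using at most $Q\ge1$ queries of tolerance at least $\tau$.*

1. *If $\mathcal D=\mathcal D_\rho$ and $N\ge\lceil2/\theta^2\rceil n$, then $Q/\tau^2\ge\epsilon/(6\,\mathrm{vis}(\mathcal F,\epsilon))$.*
2. *If $N=2n$ and $L_\infty(\mathcal D)\le2^{-\kappa N}$ with $\kappa>0$, then $Q/\tau^2\ge\frac\epsilon{18}\mu^{-\deg(\mathcal F,\epsilon)}$, where $\mu<1$ depends only on $\kappa$.*

**Proof:** In part 1, let $r$ attain the visibility and put $V=\|Tr\|$. In part 2, let $r$ and $d$ be as in part 1 of Lemma 11 and put $V=3\mu^d$, with $\mu$ chosen below. In both cases $|\hat r(0)|\le V$, and every $r_{\pi,c}$ has correlation at least $\epsilon$ with a member of $\mathcal F^{(N)}$.

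We choose $c$ uniformly, and choose $\pi$ independently as described below. We claim that for every $D\in\mathcal D$ and every bounded $g$,

$$\mathbf E_{\pi,c}\Big[\big(\mathbf E_{x\sim D}[g(x)r_{\pi,c}(x)]\big)^2\Big]\le V. \tag{4}$$

Let $z=x\oplus x'$ for independent $x,x'\sim D$, and put $K_a(z)=\mathbf E_\pi\prod_{a_i=1}(-1)^{z_{\pi(i)}}$. Expanding the square and averaging over $c$ and $\pi$ bounds the left side of (4) by

$$\sum_a\hat r(a)^2\,\mathbf E_z|K_a(z)| .$$

*Part 1.* Fix $n$ disjoint blocks of $M=\lceil2/\theta^2\rceil$ variables, and choose each $\pi(i)$ independently and uniformly from block $i$. Then $K_a(z)=\prod_{a_i=1}\beta_i$, where $\beta_i$ is the average of $(-1)^{z_j}$ over block $i$. The signs $(-1)^{z_j}$ are independent and have mean $0$ or $\theta^2$. Thus the $\beta_i$ are independent, and

$$\mathbf E[\beta_i^2]\le\theta^4+(1-\theta^4)/M\le\theta^2 .$$

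Hence $\mathbf E|K_a|\le\theta^{|a|}$, and the sum is at most $\langle r,Tr\rangle\le V$.

*Part 2.* Split the $N$ variables into a uniformly random sequence of $n$ pairs, and choose $\pi(i)$ uniformly from pair $i$. Then $|K_a(z)|$ is at most the probability that $z$ is constant on each of the $|a|$ pairs indexed by $a$.

Let $\alpha\in(0,1/2)$ have binary entropy $\kappa/2$. Every value of $z$ has probability at most $2^{-\kappa N}$. So the probability that $z$ has fewer than $\alpha N$ ones, or fewer than $\alpha N$ zeros, is at most $2\cdot2^{-\kappa N/2}\le2\cdot2^{-\kappa|a|}$.

For any other $z$, expose the pairs indexed by $a$ one at a time. While fewer than $\alpha N/4$ pairs have been exposed, at least $\alpha N/2$ zeros and $\alpha N/2$ ones remain. The next pair is then nonconstant with probability at least $\alpha^2/2$. This applies for at least $\min(|a|,\alpha N/4)\ge\alpha|a|/2$ steps, so $|K_a(z)|\le e^{-\alpha^3|a|/4}$.

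With $\mu=\max(2^{-\kappa},e^{-\alpha^3/4})$ we obtain $\mathbf E|K_a|\le3\mu^{|a|}$. Since $r$ has no coefficients of degree below $d$, (4) follows.

*Conclusion.* A query function can be written as $g_0(x)+g(x)\cdot(\text{label})$ with $g$ bounded. Fix the learner's coins and run it with exact answers for the target $0$. This fixes its queries and its output $h$.

By (4) and Markov's inequality, all these answers are valid for $r_{\pi,c}$, except with probability $QV/\tau^2$. Let the oracle for $r_{\pi,c}$ give the answer for the target $0$ whenever that answer is valid. We also have $\mathbf E_{\pi,c}\langle h,r_{\pi,c}\rangle=\hat h(0)\hat r(0)\le V$. The expected correlation of the learner's output with $r_{\pi,c}$ is therefore at most
$$V+2QV/\tau^2\le3QV/\tau^2 .$$
This remains true after averaging over the coins. Excess error $\epsilon/4$ requires expected correlation at least $\epsilon/2$. Hence $Q/\tau^2\ge\epsilon/(6V)$. $\square$

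Theorems 10 and 13 do not require $\rho$ to be constant. Up to polynomial changes and constant factors in $\epsilon$, the price of giving up MQs is the inverse visibility. For $\theta\le1/2$, Lemma 11 shows that this price is $\theta^{-\Theta(d)}$, where $d$ is the approximate degree. It ranges from $2^{\Theta(d)}$ at constant bias to $n^{\Theta(d)}$ at polynomially small bias. The latter is the complexity with no control at all [DFT+15].

### 5.2 The Characterization

Let $\mathcal F_{n,s}$ denote the concepts of size at most $s$ on $n$ variables. Call the class *closed under renaming* if $\mathcal F_{n,s}^{(N)}\subseteq\mathcal F_{N,s}$ for all $N\ge n$. This means that variables may be permuted or negated, and irrelevant ones added. Decision trees, DNF, juntas, threshold functions and the usual circuit classes all have this property.

**Theorem 14** *Let $\mathcal F$ be closed under renaming, and let "learnable" mean agnostically learnable in time $\mathrm{poly}(n,s,1/\epsilon)$. The following are equivalent.*

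1. *$\mathcal F$ is learnable with MQs, and $\deg(\mathcal F_{n,s},\epsilon)=O(\log(2ns/\epsilon))$.*
2. *For every constant $\rho\in(0,1/2)$, $\mathcal F$ is learnable from MQs with attribute noise of rate $\rho$.*
3. *For every constant $\rho\in(0,1/2)$, $\mathcal F$ is learnable in SQ–$\mathcal D_\rho$.*
4. *$\mathcal F$ is learnable in SQ–$\mathcal D$ for some efficiently samplable family with $L_\infty(\mathcal D)\le2^{-\kappa n}$, where $\kappa>0$ is a constant.*

*In statements 2 and 3, "every" may be replaced by "some". The equivalence also holds for polynomial time at each fixed $\epsilon$, with degree $O_\epsilon(\log(2ns))$.*

**Proof:** Under statement 1, part 2 of Lemma 11 makes the visibility at least inverse polynomial. So Theorem 10 gives statement 2. Statement 2 for a given $\rho$ implies statement 3 for that $\rho$, by simulation. Statement 3 for any one $\rho$ implies statement 4, since $L_\infty(\mathcal D_\rho)=(1-\rho)^n$.

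Assume statement 4. Simulating the learner gives an MQ learner. Also apply part 2 of Theorem 13 to the learner for $\mathcal F_{2n,s}$. This yields $\mu^{-\deg(\mathcal F_{n,s},\epsilon)}\le\mathrm{poly}(n,s,1/\epsilon)$, which is the degree bound.

Each step changes $\epsilon$ by at most a constant factor, so the same proof applies for fixed $\epsilon$. $\square$

The bound on $L_\infty(\mathcal D)$ in statement 4 is the hypothesis under which [BF02, Theorem 8] proves tolerance of persistent classification noise. For the problems of Theorem 14, none of those models is stronger than MQs with attribute noise.

### 5.3 Applications and Counterexamples

We first show that the dependence on the noise in Theorem 12 is optimal.

**Corollary 15** *Let $1/s\le\epsilon\le1/4$, $\ell=\log(1/\theta)$ and $n\ge\lceil2/\theta^2\rceil\log^2(2s)$. Every SQ–$\mathcal D_\rho$ algorithm that agnostically learns $s$-term DNF with excess error $\epsilon$ has*
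$$Q/\tau^2\ge\frac\epsilon2\,s^{\Omega(\ell\log(1/\epsilon))}.$$

**Proof:** Put $j=\lfloor\log(1/\epsilon)\rfloor-1$ and $w=\lfloor\log(s/j)\rfloor+1$. The OR of $j$ parities on disjoint sets of $w$ variables has $j2^{w-1}\le s$ terms. Its correlation with the parity of all $jw$ variables has absolute value $2^{1-j}\ge4\epsilon$. Its visibility at $4\epsilon$ is therefore at most $\theta^{jw}$. We have $jw\le\log^2(2s)$ and $jw=\Omega(\log s\log(1/\epsilon))$. Apply part 1 of Theorem 13. $\square$

For example, take $s=n$, $\epsilon=1/\log n$ and $\rho\le1/4$. By Theorem 12 and Corollary 15, DNF is then agnostically learnable in polynomial time in SQ–$\mathcal D_\rho$ *if and only if* $\rho=O(1/\log\log n)$.

Without closure under renaming the models can differ. The class $\{\pm\chi_{1^n}\}$ is agnostically learnable with one statistical query. It needs exponentially many noisy queries at any constant rate, because $|T\chi_{1^n}|=\theta^n$. For arbitrary classes in the realizable setting, the dependence on $\rho$ is also strict.

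**Theorem 16** *For constants $0<\rho_1<\rho_2<1/2$, some class is exactly learnable in polynomial time in SQ–$\mathcal D_{\rho_1}$ but is not weakly learnable in SQ–$\mathcal D_{\rho_2}$.*

**Proof:** Let $n$ be a power of two, and let $i(x)$ be the index encoded by the first $\log n$ bits of $x$. Let $H=\{x:|x|\le(\rho_1+\rho_2)n/2\}$. Define $f_a(x)=(-1)^{a_{i(x)}}$ on $H$, and $f_a=\chi_a$ elsewhere.

When each bit is 1 with probability $\rho_1$, the set $H$ has probability $1-e^{-\Omega(n)}$. Each index has probability at least $\rho_1^{\log n}=n^{-O(1)}$. So $n$ statistical queries reveal $a$.

Every distribution in $\mathcal D_{\rho_2}$ gives $H$ probability $e^{-\Omega(n)}$. A weak learner for the $f_a$ in that model would therefore weakly learn all parities, contrary to [BF02, Theorem 34]. $\square$

Finally, the rates in Theorem 7 must be known. Decision trees are learnable when all attributes have the same unknown rate [BF02, Theorem 26]. We show that this fails for unequal rates, however small they are. For random examples, a related obstruction is due to Goldman and Sloan [GS95].

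**Theorem 17** *For every $\rho\in(0,1/2)$ there are Boolean functions $f,f'$ of $O(1/\rho)$ variables and rate vectors $p,p'$ with entries in $[0,\rho]$ such that $\Pr[f\ne f']=1/16$ and $\mathrm{MEM}^p(f)=\mathrm{MEM}^{p'}(f')$. A learner that is not told the rates has expected error at least $1/32$ on one of the two.*

**Proof:** Let $g(z)=(-1)^{z_1z_2+z_3z_4}$ on $\{0,1\}^4$, and obtain $g'$ by negating the value at $0$. Then $\hat g(a)=\pm1/4$ and $\hat g'(a)=\hat g(a)-1/8$. So every ratio $\hat g'(a)/\hat g(a)$ is positive.

The constant function and the functions $a\mapsto(a\cdot z\bmod2)$, for $z\ne0$, form a basis of the real functions on $\{0,1\}^4$. Hence there are reals $t_z$ with

$$\ln\frac{\hat g'(a)}{\hat g(a)}=\sum_{z\in S_a}t_z,\qquad S_a=\{0\}\cup\{z:a\cdot z\text{ is odd}\}.$$

Take sixteen variables $x_z$, put $f(x)=(-1)^{x_0}g\big(\bigoplus_zx_zz\big)$, and define $f'$ from $g'$ in the same way. The nonzero coefficients of $f$ and $f'$ lie on the sets $S_a$, where they equal $\hat g(a)$ and $\hat g'(a)$.

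Choose the rates so that $\theta_z=\min(1,e^{t_z})$ and $\theta'_z=\min(1,e^{-t_z})$. Since $\theta_z/\theta'_z=e^{t_z}$, the two smoothed functions have the same Fourier coefficients. Also $\bigoplus_zx_zz$ is uniform, so $\Pr[f\ne f']=1/16$.

To make the rates at most $\rho$, replace each variable by the XOR of $M=O(1/\rho)$ new ones, and replace $\theta_z,\theta'_z$ by their $M$-th roots. The last claim holds because the errors of any hypothesis on $f$ and $f'$ sum to at least $1/16$. $\square$

## 6. Conclusions and Open Problems

Any MQ learner can be run from noisy queries with polynomial overhead, and it loses only what the noise conceals. For agnostic learning of classes closed under renaming, this determines the power of extended statistical queries and of MQs with attribute noise, relative to that of MQs.

The polynomial in Theorem 7 has large degree, and we have not tried to optimize it. We do not know whether Theorem 6 holds for every reversible continuous-time Markov noise, where no analogue of the random cube is evident. Our lower bounds do not cover non-statistical algorithms that see the biased examples themselves. Finally, Theorem 14 concerns agnostic learning, and a comparable characterization of realizable learning remains open.
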